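# Fundamental Limits of the Downlink in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air optimization, a server tells remote clients where to evaluate the gradient of an unknown convex function on $\mathbb R^d$. The known limits for this problem treat these instructions as free. We determine, in high dimension and up to logarithmic factors, how many bits the server must broadcast. To reach error $\varepsilon$ on a ball of radius $D$, the answer is $d\,(LD^2/\varepsilon)^{1/3}$ for $L$-smooth functions and $d\,(BD/\varepsilon)^{2/3}$ for $B$-Lipschitz functions. Broadcasting the iterates of an optimal first-order method gives the larger exponents $1/2$ and $2$. Our lower bound holds for all protocols with a subexponential number of gradient evaluations. Our scheme sends one common message to all clients. It matches the lower bound with quasi-polynomially many evaluations, and comes within any fixed power of $d$ with polynomially many. We also show that the saving requires many evaluations: when their number is well below $d$, the optimal exponent for smooth functions is $1/2$.

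## I. Introduction

Over-the-air optimization uses two links. The server announces query points on the *downlink*, and the clients return gradient estimates on the *uplink*. Jha [1], following [2], gave nearly matching bounds on the convergence rate when the uplink is a Gaussian multiple access channel (MAC). In these works, as in the wider theory of information-constrained optimization [3], each query reaches the clients exactly and at no cost. Yet a query has as many coordinates as a gradient, and it crosses the same medium. We ask how many bits the queries need.

We keep the gradient oracle of [1] and limit the server to $M$ broadcast bits in total. Put $k=1+M/d$, which is roughly the number of $d$-dimensional vectors that the server can afford to send. Accelerated gradient descent suggests an error of order $LD^2/k^2$, and the subgradient method suggests $BD/\sqrt k$. We prove that, when enough gradient evaluations are available, the optimal error in high dimension is, up to logarithms,

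$$\varepsilon_k:=\min\left\{\frac{LD^2}{k^{3}},\ \frac{BD}{k^{3/2}}\right\}.\tag{1}$$

The scheme rests on three ideas. First, we use an optimization algorithm that takes very many steps but whose path, apart from about $k$ jumps, has small quadratic variation at every time scale. Second, such a path can be described cheaply if we accept a Gaussian error that persists over time. Third, we remove the effect of this error at the server. The error is common to all clients, so averaging does not reduce it. But the server knows it, and can cancel it to any order by combining the returned gradients with signed weights.

This cancellation uses many gradient evaluations, and some such cost is unavoidable. With far fewer than $d$ evaluations, no protocol improves on the rate $LD^2/k^2$ for smooth functions. Table I collects the results.

**Table I.** Downlink bits for error $\varepsilon$, in high dimension and up to logarithms. The number of gradient evaluations is $T$.

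| | Smooth ($B=LD$) | Nonsmooth ($L=\infty$) |
|---|---|---|
| Rounding the queries of an optimal method | $d(LD^2/\varepsilon)^{1/2}$ | $d(BD/\varepsilon)^{2}$ |
| Lower bound, subexponential $T$ (Theorem III.3) | $d(LD^2/\varepsilon)^{1/3}$ | $d(BD/\varepsilon)^{2/3}$ |
| Proposed scheme (Theorem IV.3) | $d(LD^2/\varepsilon)^{1/3}$ | $d(BD/\varepsilon)^{2/3}$ |
| Lower bound, $T\ll d$ (Theorem V.1) | $d(LD^2/\varepsilon)^{1/2}$ | $d(BD/\varepsilon)$ |

The closest earlier work concerns noisy downlinks [4] and compression in both directions [5]–[7]. To our knowledge, no earlier method with a common broadcast improves on the exponent $1/2$ for general smooth convex functions in high dimension. The lower bounds of [7], [8] apply to restricted classes of methods, and classical communication complexity [9] charges both directions together. The use of downlink compression noise for randomized smoothing [10] appears in [5], [11].

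We also draw on work in oracle complexity. Our first lower bound joins Nemirovski's chain [12], the null-space barrier that Marsden et al. [13] introduced for memory lower bounds, and local smoothing [14]. The exponent $2/3$ is familiar from parallel optimization and ball oracles [15], [16]. Those parallel methods use about $d^{1/3}(BD/\varepsilon)^{2/3}$ rounds, so broadcasting one vector per round loses a factor $d^{1/3}$ against our bound. Other borrowed tools are credited where they appear.

Section II defines the model, and Section III gives preliminaries and the general lower bound. Section IV presents the scheme, and Section V treats protocols with few evaluations. The proofs are in Section VI.

## II. Setup

### A. Functions and gradient estimates

The server minimizes a convex $f:\mathbb R^d\to\mathbb R$ over a compact convex set $\mathcal X$ contained in the ball of radius $D$ about the origin. The gradient of $f$ is $L$-Lipschitz, where $L\ge B/D$. The value $L=\infty$ is allowed, in which case $\nabla f$ denotes a subgradient.

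There are $K$ clients. An *evaluation* at $x\in\mathbb R^d$ gives a client a vector $\hat g(x)$ with

$$\mathbb E[\hat g(x)\mid x]=\nabla f(x),\qquad \|\hat g(x)\|\le B .$$

Each evaluation uses fresh randomness. Our lower bounds take $\mathcal X$ to be the ball and use exact gradients. Our scheme works for every $\mathcal X$ and every such oracle.

### B. Communication schemes and the two links

All parties share a random string $U$. In each round, the server broadcasts one word of a prefix-free binary code. The code may depend on $U$ and the earlier words, and may consist of the empty word alone.

Each client then either stays idle or makes one evaluation. This choice, and the query point, are functions of $U$ and the words broadcast so far. Thus, as in [1], clients do not steer the queries using their own gradients. Otherwise a client with exact gradients could solve the problem alone.

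The uplink is the MAC of [1]. It outputs the sum of the clients' inputs plus $\mathcal N(0,\sigma_z^2)$ noise. Each client has average power $P$, and $\mathtt{SNR}=KP/\sigma_z^2$.

### C. Optimization with a limited downlink

An *$(M,T)$-protocol* broadcasts at most $M$ bits and makes at most $T$ evaluations in total, whatever the server receives. It ends with an output $\hat x\in\mathcal X$ at the server. Let

$$\mathcal E^*(M,T):=\sup_{\mathcal X}\ \inf_{\text{protocols}}\ \sup_{f,\hat g}\ \Big(\mathbb E f(\hat x)-\min_{\mathcal X}f\Big).$$

The lower bounds use only the following consequence of the downlink constraint:

> **(P)** Given $U$, the ordered list of all queries is one of at most $2^M$ lists.

They therefore hold even when the server sees every gradient exactly.

Throughout, $c$ and $C$ denote positive universal constants, and $d$ exceeds a universal constant. For matrices, $\|\cdot\|$ is the operator norm. Outside theorem statements and remarks we rescale so that $D=B=1$, and hence $L\ge1$.

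## III. Preliminaries and an information theoretic lower bound

### A. A benchmark from prior results

Suppose each gradient is evaluated within distance $\nu$ of the requested point. Then $k$ steps of the fast gradient method have error $O(L/k^2+kL\nu^2)$ [17]. Rounding the queries to a net with $\nu=k^{-3/2}$ gives the following.

**Theorem III.1.** *With exact gradients and a noiseless uplink, $k\ge2$ evaluations and $Ckd\ln k$ downlink bits suffice for error $CLD^2/k^2$.*

### B. A general convergence bound

Fix an integer $2\le k\le\sqrt d$, and define

$$\rho=k^{-3/2}d^{-1/2},\qquad F(x)=\mathbb E f(x+\rho G),\qquad G\sim\mathcal N(0,I).$$

By standard properties of Gaussian smoothing [10], $F$ is convex, $1$-Lipschitz and $\beta$-smooth with $\beta=\min\{L,1/\rho\}$. Moreover, $f\le F\le f+\varepsilon_k$.

Let $a_t=(1-1/k)^{-t}$, and let $R$ be the least integer with $a_R\ge1/\varepsilon_k$. Put $\lambda_t=k^2/a_{t+1}$ and $\eta_t=1/(\beta+\lambda_t)$. Let $n=2^H$ be the least power of two that is at least $12d\ln d$. Since $\varepsilon_k\ge k^{-3}$,

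$$a_R\le 2/\varepsilon_k\le2k^3,\qquad R\le Ck\ln d,\qquad Rn\le d^2 .$$

We use the accelerated proximal point method [18], [19]. Its schedule is fixed in advance and its inner cost is amortized, as in [20]. Write $\Gamma_{\mathcal X}$ for the projection onto $\mathcal X$.

> **Algorithm 1.** Start from $x_0=z_0\in\mathcal X$. For $t=0,\dots,R-1$:
> 1. Set $y_t=(1-1/k)x_t+z_t/k$. Round it to a nearest point $w_0$ of the grid $d^{-4}\mathbb Z^d$.
> 2. For $i=0,\dots,n-1$, obtain an estimate $v_i$ of $\nabla F(w_i)$ and set $w_{i+1}=\Gamma_{\mathcal X}\big(w_i-\eta_t(v_i+\lambda_t(w_i-y_t))\big)$.
> 3. Set $x_{t+1}=w_n$ and $z_{t+1}=z_t+k(x_{t+1}-y_t)$.
>
> Output $x_R$.

We suppress the stage index $t$ on $w_i$ and $v_i$. For $i\ge1$, let $i'$ be obtained from $i$ by clearing its lowest nonzero binary digit.

**Lemma III.2.** *Suppose $\|v_i-\nabla F(w_i)\|\le d^{-5}$ at every step. Then $f(x_R)-\min_{\mathcal X}f\le6\varepsilon_k$, every $\|y_t\|$ is at most $5$, and*

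$$\sum_{t=0}^{R-1}\sum_{i=1}^{n-1}\|w_i-w_{i'}\|^2\le \frac{CH}{k^2}.\tag{2}$$

The left side of (2) will control the downlink cost.

### C. Lower bound for the downlink

**Theorem III.3.** *Let $k=1+M/d$. If $d\ge Ck^4\ln(dT)$, then*

$$\mathcal E^*(M,T)\ge c\min\left\{\frac{LD^2}{k^3},\frac{BD}{k^{3/2}}\right\}.$$

Neither $K$, nor $\mathtt{SNR}$, nor the number of uplink channel uses appears in this bound. It is an error floor that no improvement of the uplink can remove.

## IV. A digital broadcast scheme

Fix an integer $p\ge1$, and set

$$\tau=\tfrac14 d^{-11/(p+1)},\qquad \varrho^2=\tau^2\rho^2/H .$$

### A. Warm-up: describing the iterates

We need a way to simulate a Gaussian channel with few bits. The following is a form of rejection-sampling channel simulation [21].

**Lemma IV.1.** *Let $0<\theta\le1/2$. Using shared randomness, a server holding $\Delta\in\mathbb R^d$ can broadcast at most $C(\|\Delta\|^2/\varrho^2+\ln(1/\theta))$ bits so that all parties obtain the same vector, whose law is within total variation distance $2\theta$ of $\mathcal N(\Delta,\varrho^2I)$.*

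We arrange these transmissions as in the binary tree mechanism of differential privacy [22].

*a) Start of a stage.* The server broadcasts the grid point $w_0\in[-6,6]^d$ using $Cd\ln d$ bits. Everyone sets $\hat w_0=w_0$.

*b) Step $i\ge1$.* The server applies Lemma IV.1 with $\Delta=w_i-w_{i'}$ and $\theta=d^{-4}$. Everyone adds the resulting vector to $\hat w_{i'}$ to form $\hat w_i$.

*c) Padding.* If $i$ has $h$ nonzero binary digits, then $\hat w_i-w_i$ is a sum of $h\le H$ noise vectors. Everyone adds a fresh shared $\mathcal N(0,(H-h)\varrho^2I)$ vector to $\hat w_i$, and calls the result $\tilde w_i$.

With exact simulation, $\tilde w_i=w_i+\tau\rho G$, where $G$ is standard Gaussian and known to the server. By (2), the terms $\|\Delta\|^2/\varrho^2$ sum to at most $CH^2kd/\tau^2$.

This is not yet a protocol. Lemma III.2 needs very accurate gradients at $w_i$, whereas the clients know only $\tilde w_i$. Furthermore, the noise vectors are reused, so any trace of them in $v_i$ makes later iterates depend on their own errors.

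### B. The extrapolation scheme

At step $i$, the clients make $m$ evaluations, at the points

$$\tilde w_i+\rho\sqrt{1-\tau^2}\,Z_l=w_i+\rho V_l,\qquad V_l:=\tau G+\sqrt{1-\tau^2}\,Z_l .$$

Here $Z_1,\dots,Z_m$ are fresh shared standard Gaussian vectors. The clients take turns on the MAC, each sending $\sqrt{dP}\,\hat g$ in $d$ channel uses. After rescaling, the server has an unbiased estimate $Y_l$ of $\nabla f(w_i+\rho V_l)$ with second moment at most

$$\kappa:=1+K/\mathtt{SNR}.$$

Importance weights can shift a Gaussian query distribution slightly [23], but removing the shift $\tau G$ in this way has variance exponential in $\tau^2d$. Instead, we reweight to a few nearby values of the correlation $\tau$ and extrapolate to correlation zero.

Let $\pi_s(v\mid g)$ be the density of $\mathcal N(sg,(1-s^2)I)$. For $0\le j\le p$, define

$$s_j=\tau\Big(1+\frac{j}{p\sqrt d}\Big),\qquad \alpha_j=\prod_{l\ne j}\frac{s_l}{s_l-s_j},\qquad \omega(g,v)=\sum_{j=0}^p\alpha_j\frac{\pi_{s_j}(v\mid g)}{\pi_\tau(v\mid g)} .$$

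The server computes

$$\psi=\frac1m\sum_{l=1}^m\omega(G,V_l)\,Y_l .$$

**Lemma IV.2.** *Let $0<\tau\le1/4$, let $G\sim\mathcal N(0,I)$, and let $\phi:\mathbb R^d\to\mathbb R^d$ be measurable with $\|\phi\|\le1$. Suppose the pairs $(V_l,Y_l)$ are independent given $G$, with*

$$V_l\sim\pi_\tau(\cdot\mid G),\qquad \mathbb E[Y_l\mid G,V_l]=\phi(V_l),\qquad \mathbb E[\|Y_l\|^2\mid G,V_l]\le\kappa .$$

*Then*

$$\mathbb E\|\psi-\mathbb E\phi(G)\|^2\le(4\tau)^{2(p+1)}+\frac{2\kappa(121d)^p}{m}.$$

We take $m=\lceil2\kappa(121d)^pd^{22}\rceil$. The server runs Algorithm 1 with $v_i=\psi+\xi_i$, where $\xi_i$ is fresh and uniform on $[-d^{-6},d^{-6}]^d$. This small dither hides the remaining dependence of $\psi$ on $G$. If the bit budget runs out, or some $w_0$ leaves $[-6,6]^d$, the server outputs $x_0$.

**Theorem IV.3.** *For integers $2\le k\le\sqrt d$ and $p\ge1$, this scheme has expected error at most*

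$$12\min\left\{\frac{LD^2}{k^3},\frac{BD}{k^{3/2}}\right\}.$$

*It uses $M\le Ck\,d^{1+22/(p+1)}\ln^3d$ downlink bits, $T\le\kappa\, d^{2p+25}$ evaluations, and $dT$ uses of the MAC.*

Take $p=\lceil\ln d\rceil$, so that $d^{22/(p+1)}$ is bounded. Together with Theorem III.3, this gives the characterization.

**Corollary IV.4.** *Let $k_\varepsilon=\min\{(LD^2/\varepsilon)^{1/3},(BD/\varepsilon)^{2/3}\}$. Suppose $k_\varepsilon\ge C$, $T\ge\kappa\, d^{C\ln d}$ and $d\ge Ck_\varepsilon^4\ln(dT)$. Then the least $M$ with $\mathcal E^*(M,T)\le\varepsilon$ satisfies*

$$c\,d\,k_\varepsilon\le M\le C\,d\,k_\varepsilon\ln^3d .$$

*Remark 1.* For any fixed $\delta>0$, a constant $p$ gives $M=O(d^{1+\delta}k_\varepsilon)$ with polynomially many evaluations and channel uses.

## V. Performance of protocols with few evaluations

The scheme saves downlink by spending evaluations. The next result shows that the saving is impossible when evaluations are scarce.

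**Theorem V.1.** *Let $k=1+M/d$. If $d\ge CTk^4\ln^2d$, then*

$$\mathcal E^*(M,T)\ge c\min\left\{\frac{LD^2}{k^2},\frac{BD}{k}\right\}.$$

*Remark 2.* Here $T$ may be any fixed power of $k$, provided $d$ is large enough. The theorem therefore does not follow from the classical bound $LD^2/T^2$.

*Remark 3.* Take $B=LD$, exact gradients and a noiseless uplink. Theorems III.1 and V.1 show that the downlink exponent is $1/2$ when $T$ is large enough to solve the problem but well below $d$. Corollary IV.4 shows that it falls to $1/3$ for large $T$.

## VI. Proofs

Standard bounds on norms of Gaussian matrices, and Gaussian concentration, can be found in [24].

### A. Proof of Theorem III.3

**Difficult functions.** In this proof, set

$$n=\lceil20k\rceil,\quad r=\frac1{32n^{3/2}},\quad \gamma=\frac r8,\quad a=\frac{\gamma}{8nr},\quad \vartheta=\frac{r}{2\sqrt n},\quad \mu=\frac\gamma{36}.$$

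Let $A$ be a $\lfloor d/2\rfloor\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. Given $A$, let $u_1,\dots,u_n$ be independent uniform unit vectors in $\ker A$. Define

$$\ell_i(x)=a(\langle u_i,x\rangle-4ir),\qquad b(x)=\max\{\|Ax\|,\|x\|-1\}-\gamma,$$

$$h_j=\max\{b,\ell_1,\dots,\ell_j\},\qquad f_j(x)=\min_y\Big\{h_j(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$

Suppose $\|A\|\le3$. Then $h_j$ and $f_j$ are convex and $3$-Lipschitz, $f_j$ is $(1/\mu)$-smooth, and $h_j-\gamma/8\le f_j\le h_j$. The minimizing $y$ is within $\gamma/12$ of $x$, and $\nabla f_j(x)=(x-y)/\mu$.

The function $\min\{1/3,L\mu\}f_n$ is then admissible. Since $\gamma$ and $\mu$ are of order $k^{-3/2}$, it suffices to show that, with probability at least $1/2$, we have $\|A\|\le3$ and error at least $\gamma/4$ on $f_n$.

**A simulated run.** Process the queries one at a time, and keep a *level* $j$ that starts at $1$. Call a query $x$ *critical at level $j<n$* if

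$$\langle u_j,x\rangle\le-2r\quad\text{and}\quad b(x)\le\gamma .$$

A critical query raises the level by one. Each query is then answered with the gradient of $f_j$, for the updated level $j$. Critical queries satisfy $\|x\|\le2$ and $\|Ax\|\le r/4$.

Let $\mathcal G$ be the event that the following hold.

1. $\|A\|\le3$.
2. $|\langle u_i,u_l\rangle|\le\vartheta$ for $i\ne l$.
3. For each $i$, every query $x$ issued at a level below $i$ satisfies $|\langle u_i,x\rangle|\le\vartheta\|x\|$. So does the output, if the final level is below $i$.

The points in item 3 are determined by $A,u_1,\dots,u_{i-1}$ and the protocol's randomness. Concentration on the sphere of $\ker A$ therefore gives

$$\mathbb P(\mathcal G^c)\le e^{-cd}+2n(n+T+1)e^{-d\vartheta^2/4}\le1/4 .$$

**On $\mathcal G$, the simulated run is the true run.** Consider a query $x$ answered at level $j<n$. It is not critical at level $j$; if it has just raised the level, this follows from item 3. Let $y$ be the minimizer defining $f_j(x)$, so that $\|y-x\|\le r/96$. We claim that $\ell_i(y)\le h_j(y)$ for all $i>j$.

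- If $\|x\|>2$, then $b(y)\ge\|y\|/4\ge\ell_i(y)$.
- If $\|x\|\le2$, item 3 gives $\ell_i(y)\le a(-4jr-3r+r/96)<0$. Since $x$ is not critical, there are two cases. If $b(x)>\gamma$, then $b(y)>0$. If $\langle u_j,x\rangle>-2r$, then $\ell_j(y)\ge a(-4jr-2r-r/96)\ge\ell_i(y)$.

Hence $h_n(y)=h_j(y)$. As $h_n\ge h_j$ everywhere, $y$ is also the minimizer defining $f_n(x)$. Thus $\nabla f_n(x)=\nabla f_j(x)$.

**Reaching level $n$ is unlikely.** Suppose $\mathcal G$ holds and level $n$ is reached. Let $q_1,\dots,q_{n-1}$ be the critical queries, and put $\Sigma_j=I+r^{-2}\sum_{i\le j}q_iq_i^\top$. Item 3 gives $u_j^\top\Sigma_{j-1}u_j\le1+4n\vartheta^2/r^2=2$. By Cauchy–Schwarz,

$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=1+\frac{q_j^\top\Sigma_{j-1}^{-1}q_j}{r^2}\ge1+\frac{\langle q_j,u_j\rangle^2}{r^2\,u_j^\top\Sigma_{j-1}u_j}\ge3 .$$

So the list of queries contains a tuple with

$$\det\Sigma_{n-1}\ge3^{n-1}\quad\text{and}\quad\sum_j\|Aq_j\|^2\le(n-1)r^2/16 .\tag{3}$$

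For a *fixed* tuple,

$$\mathbb E\exp\Big(-\frac d{2r^2}\sum_j\|Aq_j\|^2\Big)=(\det\Sigma_{n-1})^{-\lfloor d/2\rfloor/2}.$$

By Markov's inequality, a fixed tuple satisfies (3) with probability at most

$$e^{(n-1)d/32}\,3^{-(n-1)\lfloor d/2\rfloor/2}\le e^{-(n-1)d/7}.$$

By (P), given $U$ there are at most $2^MT^{n-1}$ candidate tuples, and they do not depend on $A$. Since $\ln T\le d/14$ and $n-1\ge14k$, a union bound shows that some candidate satisfies (3) with probability at most $2^Me^{-kd}\le e^{-d}$.

**The error.** With probability at least $1/2$, then, $\mathcal G$ holds and the final level is below $n$. In that case

$$f_n(\hat x)\ge\ell_n(\hat x)-\gamma/8\ge-5anr-\gamma/8=-3\gamma/4 .$$

Now let $x^\circ=-16nr\sum_iu_i$. By item 2, $\|x^\circ\|\le1$ and $\langle u_i,x^\circ\rangle\le-8nr$ for every $i$. Also $Ax^\circ=0$. Hence $f_n(x^\circ)\le h_n(x^\circ)\le-\gamma$. ∎

### B. Proof of Lemma III.2

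Let $x^*$ minimize $F$ on $\mathcal X$, and put

$$\Psi_t=a_t(F(x_t)-F(x^*))+\tfrac12\|z_t-x^*\|^2 .$$

Then $\Psi_0\le4$. We prove $\Psi_t\le5$ by induction. This bound implies $\|y_t\|\le5$.

**Accuracy of a stage.** Let $x^+$ minimize $F_t=F+\frac{\lambda_t}2\|\cdot-y_t\|^2$ on $\mathcal X$. Put $\delta_t=\|y_t-x^+\|$ and $\bar\delta_t=\|w_0-x^+\|$, so that $\bar\delta_t\le\delta_t+d^{-3}\le7$.

Since $\lambda_t\ge k^2\varepsilon_k/2$, both cases of (1) give $\beta/\lambda_t\le2k\sqrt d\le2d$. An exact projected gradient step on $F_t$ is therefore a contraction with factor at most $1-1/(3d)$.

Let $\bar w_i$ be the exact iterates started from $w_0$. As $\eta_t\le1$,

$$\|w_i-\bar w_i\|\le nd^{-5}\le d^{-3}/2,\qquad\|\bar w_n-x^+\|\le7d^{-4}.\tag{4}$$

In particular, $\|x_{t+1}-x^+\|\le d^{-3}$.

**Progress of a stage.** Optimality of $x^+$ gives

$$F(u)\ge F(x^+)+\lambda_t\langle y_t-x^+,u-x^+\rangle\qquad(u\in\mathcal X).$$

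Take $u=(1-1/k)x_t+x^*/k=y_t+(x^*-z_t)/k$, use convexity, and multiply by $a_{t+1}$. This gives

$$a_{t+1}(F(x^+)-F(x^*))\le a_t(F(x_t)-F(x^*))-k^2\delta_t^2+k\langle y_t-x^+,z_t-x^*\rangle .$$

With $z^+=z_t+k(x^+-y_t)$, expanding the square yields

$$a_{t+1}(F(x^+)-F(x^*))+\tfrac12\|z^+-x^*\|^2\le\Psi_t-\tfrac12k^2\delta_t^2 .$$

Replacing $(x^+,z^+)$ by $(x_{t+1},z_{t+1})$ raises the left side by at most

$$2k^3d^{-3}+\sqrt{10}\,kd^{-3}+k^2d^{-6}\le3d^{-3/2}.$$

These terms sum to at most $1$ over all stages, which completes the induction. It also gives

$$\sum_t\delta_t^2\le10/k^2,\qquad F(x_R)-F(x^*)\le5\varepsilon_k .\tag{5}$$

The error bound follows because $f\le F\le f+\varepsilon_k$.

**Variation of a stage.** For all $u\in\mathcal X$ and $i\ge0$, the standard projected gradient inequality reads

$$2\eta_t\big(F_t(\bar w_{i+1})-F_t(u)\big)\le\|\bar w_i-u\|^2-\|\bar w_{i+1}-u\|^2 .$$

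For $i\ge1$, the choice $u=\bar w_i$ gives

$$\|\bar w_{i+1}-\bar w_i\|^2\le2\eta_t\big(F_t(\bar w_i)-F_t(\bar w_{i+1})\big).$$

The choice $u=x^+$ then gives $\|\bar w_h-x^+\|\le\bar\delta_t$ and $F_t(\bar w_h)-F_t(x^+)\le\bar\delta_t^2/(2\eta_th)$ for every $h\ge1$. Consequently,

$$\sum_{j\ge0}\|\bar w_{(j+1)h}-\bar w_{jh}\|^2\le4\bar\delta_t^2+h\sum_{i\ge h}\|\bar w_{i+1}-\bar w_i\|^2\le5\bar\delta_t^2 .$$

Each pair $(i',i)$ has the form $(jh,(j+1)h)$ for one of the $H$ values $h=1,2,\dots,n/2$. By (4),

$$\sum_i\|w_i-w_{i'}\|^2\le10H\bar\delta_t^2+2nd^{-6}.$$

Summing over $t$ and using (5) proves (2). ∎

### C. Proof of Lemma IV.1

Let $P_0=\mathcal N(0,\varrho^2I)$, $P_1=\mathcal N(\Delta,\varrho^2I)$ and $\ell=dP_1/dP_0$. Put $\Lambda=e^{\|\Delta\|^2/\varrho^2}/\theta$. Since $\mathbb E_{P_1}\ell=\theta\Lambda$, we have $P_1(\ell>\Lambda)\le\theta$. Hence $\int\min\{\ell,\Lambda\}\,dP_0\ge1-\theta$.

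The server scans shared independent samples from $P_0$, accepting each with probability $\min\{1,\ell/\Lambda\}$. The first accepted sample has $P_0$-density proportional to $\min\{\ell,\Lambda\}$, so its law is within $\theta$ of $P_1$.

Its index has mean at most $2\Lambda$. Capping the index at $\lceil2\Lambda/\theta\rceil$ changes the outcome with probability at most $\theta$. The server sends the capped index $j$ in the Elias code, using at most $2\log_2j+1$ bits. ∎

### D. Proof of Lemma IV.2

**Bias.** Write $\phi=\sum_{q\ge0}\phi_q$ for the Hermite expansion. The terms are orthogonal in Gaussian $L^2$, $\phi_0=\mathbb E\phi(G)$, and $\sum_q\mathbb E\|\phi_q(G)\|^2\le1$. By Mehler's formula, $\int\phi(v)\pi_s(v\mid g)\,dv=\sum_qs^q\phi_q(g)$. Thus

$$\mathbb E[\psi\mid G]=\sum_{q\ge0}\Big(\sum_j\alpha_js_j^q\Big)\phi_q(G).$$

The inner sum is the value at $0$ of the polynomial that interpolates $s^q$ at $s_0,\dots,s_p$. It equals $1$ for $q=0$ and $0$ for $1\le q\le p$. For $q>p$, the interpolation remainder formula and $s_j\le2\tau$ bound its absolute value by

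$$\binom q{p+1}(2\tau)^q\le(4\tau)^q\le(4\tau)^{p+1}.$$

By orthogonality, $\mathbb E\|\mathbb E[\psi\mid G]-\phi_0\|^2\le(4\tau)^{2(p+1)}$.

**Variance.** The mean conditional variance of $\psi$ is at most $\kappa\,\mathbb E[\omega(G,V_1)^2]/m$. The spacing of the nodes gives

$$\sum_j|\alpha_j|\le\sum_j\frac{(2p\sqrt d)^p}{j!\,(p-j)!}\le(4e\sqrt d)^p .$$

A standard bivariate Gaussian with correlation $s$ has covariance eigenvalues $1\pm s$, with eigenvectors that do not depend on $s$. A direct Gaussian integral therefore gives

$$\mathbb E\left(\frac{\pi_{s_j}(V_1\mid G)}{\pi_\tau(V_1\mid G)}\right)^2=\prod_{\pm}\left(1-\frac{(s_j-\tau)^2}{(1\pm\tau)^2}\right)^{-d/2}\le\Big(1-\frac1{9d}\Big)^{-d}\le\frac98 .$$

The triangle inequality in $L^2$ now gives $\mathbb E\omega^2\le2(121d)^p$. ∎

### E. Proof of Theorem IV.3

First ignore the stopping rule. We compare the scheme with an *ideal process* that differs from it in two ways:

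- each use of Lemma IV.1 returns exactly $\Delta$ plus fresh $\mathcal N(0,\varrho^2I)$ noise;
- the algorithm uses $v_i=\nabla F(w_i)+\xi_i$, although $\psi$ is still computed.

In the ideal process, $\|\xi_i\|\le d^{-5}$, so Lemma III.2 always applies. The error is at most $6\varepsilon_k$, and every $w_0$ lies in $[-6,6]^d$. The bounds on the message lengths depend only on the iterates, and they sum to at most

$$C\Big(Rd\ln d+Rn\ln d+\frac{H}{k^2\varrho^2}\Big)\le Ck\,d^{1+22/(p+1)}\ln^3d .$$

We take this as the bit budget.

The ideal iterates are functions of the dithers alone. So at each step, $G=(\tilde w_i-w_i)/(\tau\rho)$ is standard Gaussian and independent of $w_i$. Condition on $w_i$ and apply Lemma IV.2 to $\phi(v)=\nabla f(w_i+\rho v)$, whose Gaussian mean is $\nabla F(w_i)$. This gives

$$\mathbb E_{\rm ideal}\|\psi-\nabla F(w_i)\|^2\le2d^{-22}.$$

Now couple the two processes step by step, maximally, for as long as their histories agree. The probability that they ever separate is at most the sum, over steps, of the total variation distances between the conditional laws, averaged under the ideal process.

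Each simulated Gaussian contributes at most $2d^{-4}$. Translating the dither by $u$ changes its law by at most $d^6\|u\|_1/2\le d^{13/2}\|u\|/2$. Each $v_i$ therefore contributes at most $d^{-4}$. There are $Rn\le d^2$ steps, so the processes agree with probability at least $1-3d^{-2}$.

When they agree, the stopping rule is not triggered. In any case, the error is at most $2$. The expected error is thus at most $6\varepsilon_k+6d^{-2}\le12\varepsilon_k$. Finally, $T\le Rnm\le\kappa d^{2p+25}$. ∎

### F. Proof of Theorem V.1

We first prove a deterministic lemma. For the shift matrix of size $k$, it is the usual estimate for a tridiagonal chain quadratic. The point is that the squared Frobenius norm can replace the size of the matrix.

**Lemma VI.1.** *Let $k\ge1$, and let $S=S_1+S_2$, where $S_1,S_2$ are real and strictly lower triangular. Suppose $\|S\|\le1$, $\|S_1\|_F^2\le22k$ and $\|S_2\|\le1/4$. Then, for a universal $c_0>0$ and all $x$,*

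$$2\|x\|^2-2x^\top Sx-2x(1)+1\ge c_0/k .$$

*Proof.* Let $a(z)=(I-zS)^{-1}e_1$, a polynomial in $z\in\mathbb C$. The two terms in $a(z)=e_1+zSa(z)$ are orthogonal, because the first row of $S$ is zero. Hence

$$\|a(z)\|^2\le\frac1{1-|z|^2}\qquad(|z|<1).\tag{6}$$

For any strictly triangular $E$, Carleman's inequality gives $\|(I-E)^{-1}\|^2\le e^{1+\|E\|_F^2}$. Indeed, the squared singular values $\sigma_i^2$ of $I-E$ have product $1$ and satisfy $\sum_i(\sigma_i^2-1)=\|E\|_F^2$. It remains to apply $\sigma_i^2\le e^{\sigma_i^2-1}$ to all but the smallest.

For $|z|=2$, write $I-zS=(I-zS_2)(I-E)$ with $E=z(I-zS_2)^{-1}S_1$. This $E$ is strictly lower triangular, and $\|E\|_F\le4\|S_1\|_F$. So $\|a(z)\|\le e^{Ck}$ on $|z|=2$.

By (6), $\|a(z)\|\le C\sqrt k$ on $|z|=2^{-1/k}$. Apply Hadamard's three-circles theorem with radii $2^{-1/k},1,2$. The outer circle has weight $1/(k+1)$, so $a:=a(1)$ satisfies $\|a\|^2\le Ck$.

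Since $\|S\|\le1$, the matrix $\begin{pmatrix}I&S\\S^\top&I\end{pmatrix}$ defines a positive semidefinite form. It maps $(e_1,a)$ to $(a,a)$. In this form, $(e_1,a)$ has squared length $1+\|a\|^2$, and its inner product with $(e_1-x,x)$ is $1$. The squared length of $(e_1-x,x)$ is the expression in the lemma. Cauchy–Schwarz finishes the proof. ∎

**Difficult functions.** In this proof, set $n=\lceil9k/c_0\rceil$ and $\delta=n^{-2}$. Let $W$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal. The variance is $2/d$ on the diagonal and $1/d$ off it. Define

$$\Phi(x)=x^\top\big((2+\delta)I-W-e_1e_1^\top\big)x+(x(1)-1)^2,\qquad h=\sqrt{\Phi+1/n}.$$

If the constant in the theorem's hypothesis is large enough, each of the events (a)–(d) below has probability at least $0.9$.

**(a) Convexity.** *We have $\|W\|\le3$ and $W+e_1e_1^\top\preceq(2+\delta)I$.*

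On the unit sphere, the increments of $x^\top Wx$ are dominated in $L^2$ by those of $2\langle G,x\rangle/\sqrt d$. By the Sudakov–Fernique inequality,

$$\mathbb E\lambda_{\max}(W+e_1e_1^\top)\le\max_{|u|\le1}\big(2\sqrt{1-u^2}+u^2\big)+C/\sqrt d=2+C/\sqrt d .$$

Gaussian concentration gives (a).

On this event, $h$ is the Euclidean norm of an affine map whose linear part has norm at most $\sqrt6$. Also $h\ge n^{-1/2}$. Hence $f_0(x)=h(\sqrt n\,x)/\sqrt n$ is convex, $\sqrt6$-Lipschitz and $6n$-smooth. Our admissible function is $\min\{1/\sqrt6,\,L/(6n)\}f_0$.

**(b) A good point.** *Some $x$ with $\|x\|^2\le n$ has $\Phi(x)\le3/n$.*

By [25], $W$ is tridiagonal in an orthonormal basis starting with $e_1$. Its diagonal entries have law $\mathcal N(0,2/d)$, and its $j$th off-diagonal entry has law $\chi_{d-j}/\sqrt d$. With the required probability, the leading block of size $n-1$ is within $\delta$, in operator norm, of the adjacency matrix of a path.

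In this basis, take coordinates $1-j/n$ for $1\le j<n$ and zero afterwards. Then $\Phi(x)\le1/n+2\delta\|x\|^2\le3/n$.

**(c) Adaptive queries give a near-contraction.** Apply Gram–Schmidt to $e_1$, the $T$ queries in order, and $\hat x$. Replace any missing or dependent vector by the first standard basis vector outside the current span. This gives $Q=[q_1,\dots,q_s]$ with $s=T+2$.

Let $J=Q^\top WQ$, and let $J^-$ be its strictly lower triangular part. Put $\zeta=C\sqrt{s/d}$. The theorem's hypothesis ensures $\zeta\le\delta/3$ and $\zeta\lceil\log_2s\rceil\le1/4$. Event (c) is

$$\|J^-\|\le1+\zeta,\qquad\max_t|J_{tt}|\le\zeta .$$

The gradient of $f_0$ at $x$ is determined by $x$ and $Wx$. So $q_t$ is determined by $Wq_1,\dots,Wq_{t-1}$ and the protocol's randomness. Let $\Pi_t$ project onto the orthogonal complement of $q_1,\dots,q_t$. By rotation invariance, as in [26], conditionally on the past,

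$$\Pi_tWq_t\sim\mathcal N(0,\Pi_t/d),\qquad J_{tt}\sim\mathcal N(0,2/d).$$

Let $\Xi$ be an independent $s\times s$ upper triangular matrix, with independent $\mathcal N(0,1/d)$ entries on and above the diagonal. The vectors

$$g_t=\Pi_tWq_t+\sum_{l\le t}\Xi_{lt}q_l$$

are independent $\mathcal N(0,I/d)$, and $Q^\top[g_1,\dots,g_s]=J^-+\Xi$. With the required probability,

$$\|[g_1,\dots,g_s]\|\le1+\zeta/2,\qquad\|\Xi\|\le\zeta/2,\qquad\max_t|J_{tt}|\le\zeta .$$

This proves (c).

**(d) A short broadcast bounds the Frobenius norm.** *The leading block of $J$ of size $s-1$ is within Frobenius distance $2\sqrt k$ of a matrix of operator norm at most $\zeta$.*

Fix a matrix $Q^\circ$ with $s-1$ orthonormal columns. Then $Q^{\circ\top}WQ^\circ$ has norm at most $\zeta$ with probability at least $1/2$. By Gaussian concentration, its Frobenius distance from the set of such matrices exceeds $2\sqrt k$ with probability at most $e^{-dk}$.

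By (P), given $U$, the first $s-1$ columns of $Q$ take at most $2^M$ values. A union bound proves (d), since $2^Me^{-dk}\le e^{-d}$.

**The error.** Suppose (a)–(d) hold. The last row and column of $J$ have squared Frobenius norm at most $2\|W\|^2\le18$. So $J=J_1+J_2$, with $\|J_1\|_F^2\le22k$ and $\|J_2\|\le\zeta$.

Taking the strictly lower triangular part does not increase the Frobenius norm. It multiplies the operator norm by at most $\lceil\log_2s\rceil$, because the triangle splits into that many families of blocks with disjoint rows and columns. Hence $S=J^-/(1+\zeta)$ satisfies the hypotheses of Lemma VI.1.

By (c), $x^\top Jx\le2x^\top Sx+3\zeta\|x\|^2$. Therefore, for all $x\in\mathbb R^s$,

$$\Phi(Qx)=(2+\delta)\|x\|^2-x^\top Jx-2x(1)+1\ge c_0/k\ge9/n .$$

Since $\hat x$ lies in the range of $Q$, we get $f_0(\hat x)\ge3/n$. By (b), $\min_{\mathcal X}f_0\le2/n$. So, with probability at least $0.6$, the function is admissible and the error is at least $\min\{1/\sqrt6,\,L/(6n)\}/n$. ∎

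## VII. Conclusion

In high dimension, directing a convex optimization to error $\varepsilon$ takes $d\min\{(LD^2/\varepsilon)^{1/3},(BD/\varepsilon)^{2/3}\}$ broadcast bits, up to a factor $\ln^3d$. This is polynomially less than the cost of sending the iterates of an optimal method. For smooth functions, the saving disappears when evaluations are scarce.

Our results settle the two ends of this trade-off for smooth functions, but not the range between them. The scheme uses far more uplink than the schemes of [1], and we do not know the least number of evaluations that permits the exponent $1/3$. The lower bounds also require $d$ to exceed $k^4$, and the downlink cost in lower dimensions remains open.
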